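\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{\textbf{A short proof of the Fatone--Mariani liquidation formula,
and its exact range of validity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the liquidation model of Fatone and Mariani (2020), in which the
position of the investor is perturbed by a noise whose variance is proportional
to the scheduled trading rate. Their main result gives a Hamilton Jacobi Bellman
equation and an explicit optimal feedback. We derive both, with a misprint in
the equation corrected, from one algebraic identity and one application of
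It\^o's formula. No Riccati system is needed. The identity holds for all the
parameter values that they allow, and it shows that the feedback is optimal
whenever it defines an admissible control. This proviso, tacit in the original
statement, cannot be removed: we show that it is equivalent to two explicit
inequalities, which can fail.

\medskip
\noindent\textbf{Keywords:} liquidation problem, execution risk, stochastic
optimal control, completion of squares\\
\textbf{AMS Subject Classifications:} 93E20, 60H10, 49L20\\
\textbf{JEL Codes:} C61
\end{abstract}

\section{Introduction}

An investor who has to sell many shares by a given date faces the liquidation
problem: since trading moves the price, the sale must be spread over time, and
the question is how. Almgren and Chriss (2000) model this effect by a permanent
and a temporary price impact. In their framework Schied (2013) allows a general
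semimartingale price and confirms a guessed optimal value by a verification
argument. Bank et al.\ (2017), for the tracking of a target position, and Belak
et al.\ (2018), for liquidation with a price signal, solve instead the first
order conditions of a convex problem. In all these models the position is an
affine function of the control. Cheng et al.\ (2017) add to the position a noise
that represents uncertain order fills and may depend on the control. Bulthuis et
al.\ (2017) extend that model to limit orders. They solve the Hamilton Jacobi
Bellman (HJB) equation by a quadratic ansatz, which leads to three ordinary
differential equations.

Fatone and Mariani (2020), cited below as FM, take the variance of the noise
proportional to the scheduled trading rate and to the remaining time. Their main
result, Proposition 3.2, gives the HJB equation of the problem and an elementary
formula for the optimal feedback. Their proof introduces two auxiliary
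functions, one of them logarithmic, applies It\^o's formula three times and
regroups the resulting terms into a square. It then checks the HJB equation
separately, through a system of Riccati equations. A revised version of FM
appeared as Mariani and Fatone (2022). We have not compared its text with the
preprint, and all our references and comments concern the preprint.

In this paper we give a proof of that result in a few lines. Because the
variance is linear in the trading rate, the It\^o correction is also linear in
the rate. We collect it, with all the other linear terms, into one rational
function $p$ of time. Translating the rate by $p$ and the position by
$\int_t^Tp$ then leaves a perfect square. The expectation of this square gives
the optimal control, and its pointwise maximum gives the HJB equation. No
differential equation has to be solved, and the logarithm appears only at the
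end, when $p$ is integrated.

Completion of squares is classical (Brockett, 1970) and is also the method of
FM. Writing the value as a weighted squared distance from a moving target is
familiar from tracking problems (Bank et al., 2017, Theorem 3.1). What we add
is the translation that absorbs the control dependent noise.

The statement in FM needs two corrections, and we prove that both are
unavoidable. First, a term is missing from the printed HJB equation. Second,
the noise contains the square root of the rate, so the feedback makes sense only
if it stays nonnegative. We prove optimality in every case in which it does, and
we determine these cases exactly. In the remaining cases the feedback does not
define a trading strategy at all.

Section 2 recalls the model and Section 3 contains the proofs. Section 4
examines some cases that explain the differences from the printed statement.
Section 5 concludes.

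\section{The model}

Let $T,Y,S_0^0,\kappa,\gamma,\psi,\phi_0,\chi_0$ be positive constants, and let
$\mu\in\R$, $\rho\in[-1,1]$ and $\lambda>\gamma/2$. These are the assumptions of
FM. We put
\begin{equation}\label{const}
\alpha=\frac{2\kappa}{2\lambda-\gamma}>0,\qquad
B=\frac\gamma2\phi_0^2+\kappa\rho\chi_0\phi_0,\qquad
m=\frac{\mu-B}{2\kappa},
\end{equation}
and we write $\tau(t)=T-t$ and $\theta(t)=T-t+\alpha$, often omitting the time
argument. On a filtered probability space satisfying the usual conditions, let
$W,Z,W^0$ be Wiener processes with $d\langle W,Z\rangle=\rho\,dt$ and
$\langle W^0,W\rangle=\langle W^0,Z\rangle=0$.

The investor chooses a scheduled trading rate $v\ge0$. The position starts from
$y(0)=Y$ and follows
\begin{equation}\label{state}
dy(s)=-v(s)\,ds+dM(s),\qquad dM(s)=\phi_0\sqrt{\tau(s)v(s)}\,dW(s).
\end{equation}
The execution price is $S=S_0^0+X-\kappa v$, where
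\[
X(s)=\mu s+\gamma(y(s)-Y)+\psi W^0(s)+\kappa H(s),\qquad
H(s)=\int_0^s\chi_0\sqrt{\tau v}\,dZ .
\]
The residual position is sold at time $T$, and the cost $\kappa v(T)y(T)$ of
this sale is replaced by the penalty $\lambda y^2(T)$. The expected revenue
(FM, (2.6) and (2.8)) is therefore
\begin{equation}\label{revenue}
R(v)=\E\left[-\int_0^T(S(s)-S_0^0)\,dy(s)+X(T)y(T)-\lambda y^2(T)\right].
\end{equation}

The set $\mathcal A_t$ of admissible controls consists of the nonnegative
progressively measurable processes on $[t,T]$ with $\E\int_t^Tv^2\,ds<\infty$.
For $v\in\mathcal A_t$ let $y(\cdot)$ solve \eqref{state} with $y(t)=y\in\R$.
As in FM, (3.16), the value function is
$V(t,y)=\sup_{v\in\mathcal A_t}J(t,y;v)$, where
\begin{equation}\label{J}
J(t,y;v)=\E\left[-\lambda y^2(T)+\frac\gamma2\big(y^2(T)-y^2\big)
+\int_t^T\big(\mu y(s)+B\tau(s)v(s)-\kappa v^2(s)\big)\,ds\right].
\end{equation}
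Clearly $V(T,y)=-\lambda y^2$. A feedback $f$ is \emph{admissible from} $(t,y)$
if some $v\in\mathcal A_t$ satisfies $v(s)=f(s,y(s))$ almost
everywhere.\footnote{FM also require controls to be absolutely continuous. We
drop this requirement because their optimal rate is a diffusion, see
\eqref{cir}. The value function is not affected. Indeed, the moving averages
$n\int_{(s-1/n)\vee t}^sv$ converge to $v$ in $L^2(ds\otimes d\mathbb P)$, and
$J$ is continuous for this norm because $|\sqrt a-\sqrt b|^2\le|a-b|$.}

For an admissible control, $M$ and $H$ are square integrable martingales, so
$\sup_s|y(s)|\in L^2$ by Doob's inequality. If $\xi$ is continuous and adapted
with $\sup_s|\xi(s)|\in L^2$, and $N$ is a continuous square integrable
martingale, then
\begin{equation}\label{zero}
\E\int_t^T\xi\,dN=0 .
\end{equation}
This follows from the Burkholder--Davis--Gundy inequality, since
$\sup_s|\xi(s)|\,\langle N\rangle(T)^{1/2}$ is integrable.

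\section{The solution}

We first recall why $J$ represents the revenue. This is Proposition 3.1 of FM,
with the third moment that their proof uses stated as a hypothesis. The optimal
control satisfies this hypothesis by Proposition \ref{p:adm}.

\begin{proposition}\label{p:rev}
If $v\in\mathcal A_0$ and $\E\int_0^Tv^3\,ds<\infty$, then $R(v)=J(0,Y;v)$.
\end{proposition}

\begin{proof}
Integration by parts, together with
$2\int_0^Ty\,dy=y^2(T)-Y^2-\langle y\rangle(T)$, gives
\begin{align*}
X(T)y(T)-\int_0^TX\,dy&=\int_0^Ty\,dX+\langle X,y\rangle(T)\\
&=\frac\gamma2\big(y^2(T)-Y^2\big)+\int_0^T(\mu y+B\tau v)\,ds
+\int_0^Ty\,d(\psi W^0+\kappa H).
\end{align*}
The last integral has mean zero by \eqref{zero}. It remains to add
$-\lambda y^2(T)$ and
$\kappa\int_0^Tv\,dy=-\kappa\int_0^Tv^2\,ds+\kappa\int_0^Tv\,dM$. Here the
stochastic integral has mean zero because
$\E\int_0^Tv^2\,d\langle M\rangle\le\phi_0^2T\,\E\int_0^Tv^3\,ds<\infty$.
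\end{proof}

We now come to the main result. Define
\begin{equation}\label{p}
p(t)=m\tau+\frac{\phi_0^2\tau}{2\theta},\qquad P(t)=\int_t^Tp(s)\,ds,
\end{equation}
and
\begin{equation}\label{cand}
v^*(t,y)=\frac{y+P}{\theta}-p,\qquad
\bar V(t,y)=-\frac\gamma2y^2+\mu\tau y-\kappa\frac{(y+P)^2}{\theta}
+\kappa\int_t^Tp^2(s)\,ds .
\end{equation}

\begin{proposition}\label{p:main}
The following statements hold for all the parameter values of Section 2.
\begin{enumerate}
\item[(i)] On $[0,T]\times\R$ the function $\bar V$ solves the HJB equation
\begin{equation}\label{hjb}
\bar V_t+\frac1{4\kappa}\left(\frac{\phi_0^2}2\tau\,(\bar V_{yy}+\gamma)
+B\tau-(\bar V_y+\gamma y)\right)^2+\mu y=0,\qquad
\bar V(T,y)=-\lambda y^2 .
\end{equation}
\item[(ii)] For all $(t,y)\in[0,T]\times\R$ and $v\in\mathcal A_t$,
\begin{equation}\label{gap}
J(t,y;v)=\bar V(t,y)-\kappa\,\E\int_t^T\big(v(s)-v^*(s,y(s))\big)^2ds .
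\end{equation}
Hence $V\le\bar V$. Whenever $v^*$ is admissible from $(t,y)$, we have
$V(t,y)=\bar V(t,y)$, and a control is optimal if and only if it follows the
feedback $v^*$.
\item[(iii)] The feedback $v^*$ is the one given in FM, (3.14):
\begin{equation}\label{fm}
v^*(t,y)=\frac y\theta-\frac{\mu+B}{4\kappa}\Big(\theta-\frac{\alpha^2}\theta\Big)
+\frac{B\tau}{2\kappa}
+\frac\alpha{2\kappa}\Big(\frac{B\tau}\theta
-\frac{\kappa\phi_0^2}\theta\ln\frac\theta\alpha\Big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Put $U=\bar V+\frac\gamma2y^2$ and $r=(y+P)/\theta$. For $v\in\R$ let
$\mathcal L^v=\partial_t-v\,\partial_y+\frac12\phi_0^2\tau v\,\partial_y^2$.
Since $\tau'=\theta'=-1$ and $P'=-p$,
\[
\mathcal L^vU=-\mu y-\mu\tau v
-\kappa\Big(r^2-2r(v+p)+\frac{\phi_0^2\tau}\theta v\Big)-\kappa p^2 .
\]
By the definition of $p$ we have
$(B-\mu)\tau-\kappa\phi_0^2\tau/\theta=-2\kappa p$. Therefore
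\begin{equation}\label{key}
\mathcal L^vU+\mu y+B\tau v-\kappa v^2
=-\kappa\big(r^2-2r(v+p)+(v+p)^2\big)=-\kappa\,(v-v^*)^2 .
\end{equation}
Moreover $U(T,y)=-\kappa y^2/\alpha=(\frac\gamma2-\lambda)y^2$.

(i) The left side of \eqref{key} is $U_t+\mu y+Av-\kappa v^2$, where
$A=\frac12\phi_0^2\tau U_{yy}+B\tau-U_y$. Maximizing both sides over $v\in\R$
gives $U_t+\mu y+A^2/(4\kappa)=0$, which is the equation in \eqref{hjb}. The
final condition follows from the value of $U(T,y)$.

(ii) Apply It\^o's formula to $U(s,y(s))$. Since $U_y$ is affine in $y$ with
bounded coefficients, \eqref{zero} gives
$\E\,U(T,y(T))=U(t,y)+\E\int_t^T\mathcal L^{v(s)}U(s,y(s))\,ds$. Insert this in
\eqref{J} and use \eqref{key}.

(iii) Integrating $p$ gives
$P=\frac m2\tau^2+\frac{\phi_0^2}2\big(\tau-\alpha\ln\frac\theta\alpha\big)$, so
\begin{equation}\label{short}
\theta\,v^*(t,y)=y+P-\theta p
=y-\frac m2(\theta^2-\alpha^2)-\frac{\alpha\phi_0^2}2\ln\frac\theta\alpha .
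\end{equation}
This is \eqref{fm}, because $\tau+\alpha\tau/\theta=\theta-\alpha^2/\theta$.
\end{proof}

\begin{corollary}\label{c:lim}
For $t<T$ and $y\in\R$, as $\lambda\to+\infty$ the feedback $v^*(t,y)$ tends to
\[
v^\infty(t,y)=\frac y{T-t}-\frac{\mu-B}{4\kappa}(T-t).
\]
\end{corollary}

\begin{proof}
Let $\alpha\to0$ in \eqref{short}.
\end{proof}

FM take the admissibility of $v^*$ for granted. We now decide when it holds,
using the following standard fact about square root diffusions (Yamada and
Watanabe, 1971; see Ikeda and Watanabe, 1989, Chapters IV and VI, and Karatzas
and Shreve, 1991, Chapter 5).
\begin{quote}
Let $b\ge0$ and $\sigma$ be continuous functions on $[t,T]$, and let $u_0\ge0$.
The equation $du=b\,ds+\sigma\sqrt{u^+}\,dW$, $u(t)=u_0$, has a pathwise unique
strong solution. This solution is nonnegative, and $\sup_su(s)$ has finite
moments of every order.
\end{quote}

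\begin{proposition}\label{p:adm}
Let $t<T$. The feedback $v^*$ is admissible from $(t,y)$ if and only if
\begin{equation}\label{cond}
v^*(t,y)\ge0\qquad\text{and}\qquad
\mu-B+\frac{\kappa\alpha\phi_0^2}{(T-t+\alpha)^2}\ge0 .
\end{equation}
In this case the optimal control is unique and has moments of every order. In
particular, on the region \eqref{cond} the value function coincides with the
smooth solution $\bar V$ of \eqref{hjb}.
\end{proposition}

\begin{proof}
Put $\sigma=\phi_0\sqrt\tau/\theta$ and
$\beta=-p'=m+\alpha\phi_0^2/(2\theta^2)$. The function $\beta$ is increasing,
and the second inequality in \eqref{cond} says that $\beta(t)\ge0$. Consider the
invertible change of variable $u(s)=v^*(s,y(s))$, that is, $y=\theta(u+p)-P$. It
gives $dy=-u\,ds+\theta\,(du-\beta\,ds)$. Hence \eqref{state} with $v=u$ is
equivalent to
\begin{equation}\label{cir}
du=\beta\,ds+\sigma\sqrt u\,dW,\qquad u\ge0,\qquad u(t)=v^*(t,y).
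\end{equation}
Under \eqref{cond}, the fact quoted above provides a unique solution of
\eqref{cir}, with moments of every order. By Proposition \ref{p:main}(ii) it is
the unique optimal control.

Conversely, let $u$ solve \eqref{cir}. Then $v^*(t,y)\ge0$. Suppose that
$\beta(t)<0$, and choose $t_1\in(t,T)$ with $\beta(t_1)<0$. We use the
exponential martingale that yields the Laplace transform of a squared Bessel
process (cf.\ Revuz and Yor, 1999, Chapter XI). For $\varepsilon>0$ let
$\ell(s)=\big(\varepsilon+\frac12\int_s^{t_1}\sigma^2\big)^{-1}$, so that
$\ell'=\frac12\sigma^2\ell^2$. By It\^o's formula,
$\exp\big(-\ell(s)u(s)+\int_t^s\beta\ell\big)$ is a local martingale on
$[t,t_1]$. It takes values in $[0,1]$, so it is a martingale, and
\[
e^{-\ell(t)u(t)}\le\exp\Big(\beta(t_1)\int_t^{t_1}\ell(s)\,ds\Big).
\]
As $\varepsilon\to0$ the left side has a positive limit. Since $\sigma$ is
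bounded, $\int_t^{t_1}\ell\to\infty$, so the right side tends to zero. This is a
contradiction.
\end{proof}

Equation \eqref{cir} says that the translated rate $u+p$ is a martingale, in
analogy with the first order condition of Belak et al.\ (2018). The same
observation gives a quick proof of Proposition 3.3 of FM.

\begin{proposition}\label{p:liq}
Let $y(\cdot)$ solve \eqref{state} on $[0,T)$ with $y(0)=Y$ and
$v(s)=v^\infty(s,y(s))\ge0$. Then $y(s)\to0$ almost surely as $s\to T^-$.
\end{proposition}

\begin{proof}
From $y=\tau v+m\tau^2/2$ and \eqref{state} we get $d(v+m\tau)=dM/\tau$. Thus
$v+m\tau$ is a local martingale on $[0,T)$, and it is bounded below by $-|m|T$.
It therefore has almost surely a finite limit at $T$, and
$y=\tau v+m\tau^2/2\to0$.
\end{proof}

\section{Case studies}

Nothing in this section is needed for the proofs above. The four cases below
account for the differences between our statement and the printed one.

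\medskip\noindent\emph{Admissible and inadmissible orders.}
If $\mu\ge B$, the second inequality in \eqref{cond} always holds. Then
\eqref{fm} is optimal for every order of size
\[
Y\ge\frac{\mu-B}{4\kappa}\,T(T+2\alpha)
+\frac{\alpha\phi_0^2}2\ln\Big(1+\frac T\alpha\Big).
\]
Now take the values used in the simulations of FM, namely $T=1$,
$\gamma=\kappa/10$ and $\lambda=1000\kappa$, with $\mu=0$ and any $\rho\ge0$.
Then $\alpha<0.002$ and $B\ge0.05\,\kappa\phi_0^2$, so the second inequality in
\eqref{cond} fails at $t=0$. Whatever the value of $Y$, no admissible control
has the form \eqref{fm}. The obstruction arises only when the rate reaches zero,
so it need not be visible in a simulated path.

\medskip\noindent\emph{Short positions.}
The value function itself does not satisfy \eqref{hjb} on all of
$[0,T]\times\R$. Since $\E\,y(s)=y-\E\int_t^sv$, formula \eqref{J} can be
written as
\[
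J(t,y;v)=\mu\tau(t)y-\lambda y^2-\kappa\,\E\left[\frac{(y(T)-y)^2}\alpha
+\int_t^T\Big(v^2(s)+2\Big(m\tau(s)-\frac y\alpha\Big)v(s)\Big)ds\right].
\]
For $y\le-\alpha|m|T$ the expectation is nonnegative, so $v=0$ is optimal and
$V=\mu\tau y-\lambda y^2$. In this region $V_t+\mu y=0$, while the squared
bracket in \eqref{hjb}, evaluated on $V$, vanishes for at most one $y$ at each
time.

\medskip\noindent\emph{The printed HJB equation.}
Equation (3.12) of FM has $V_{yy}$ in place of $V_{yy}+\gamma$. In the notation
of our proof, it has $A-\gamma\phi_0^2\tau/2$ in place of $A$. Comparing the
coefficients of $v$ in \eqref{key} gives $A=2\kappa v^*$. Hence, for each $t<T$,
the function $\bar V$ satisfies the printed equation at only one value of $y$.
This is a misprint: the Riccati equation (3.27) of FM contains the missing term.

\medskip\noindent\emph{The final sale.}
In passing from their (2.6) to their (2.10), FM omit the term $\kappa H(T)y(T)$.
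A second omission, after their (3.8), cancels the first, so the functional that
they optimize is \eqref{J}. Our proof also covers their (2.10) read literally,
which under the hypotheses of Proposition \ref{p:rev} equals
$J(0,Y;v)-\kappa\E[H(T)y(T)]$. Put $\hat y=y+\alpha H/2$. Then
\[
\E\,\hat y(s)=\E\,y(s),\qquad
\frac{y^2}\alpha+Hy=\frac{\hat y^2}\alpha-\frac\alpha4H^2,\qquad
\E H^2(T)=\chi_0^2\,\E\int_0^T\tau v\,ds .
\]
So this problem is again \eqref{state}, \eqref{J}, for another Wiener process,
with $y$, $\phi_0^2$ and $B$ replaced by
\[
\hat y,\qquad \phi_0^2+\alpha\rho\phi_0\chi_0+\frac{\alpha^2\chi_0^2}4,\qquad
B+\frac{\kappa\alpha\chi_0^2}4 .
\]
The proof of Proposition \ref{p:main} works for arbitrary constants $B$ and
$\phi_0\ge0$, so it applies after these replacements. The resulting feedback
depends on $H$ as well as on $y$.

\section{Conclusions}

After a deterministic translation of the rate and of the position, the main
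result of FM reduces to the identity \eqref{key}. This identity yields the
corrected HJB equation, an upper bound for the value, and the exact shortfall
\eqref{gap} of every admissible control from that bound. The feedback of FM is
admissible precisely under the inequalities \eqref{cond}, and it is then the
unique optimal control. When they fail, the formula cannot hold. Apart from the
short positions of Section 4, we have not determined what replaces it.

\begin{thebibliography}{99}

\bibitem{AC} Almgren, R., Chriss, N., Optimal execution of portfolio
transactions, \textit{J. Risk}, 2000, 3(2), 5--39.

\bibitem{BSV} Bank, P., Soner, H.M., Vo\ss, M., Hedging with temporary price
impact, \textit{Math. Financ. Econ.}, 2017, 11(2), 215--239.

\bibitem{BMO} Belak, C., Muhle-Karbe, J., Ou, K., Optimal trading with general
signals and liquidation in target zone models, arXiv:1808.00515, 2018.

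\bibitem{Br} Brockett, R.W., \textit{Finite Dimensional Linear Systems}, Wiley,
1970.

\bibitem{BCLW} Bulthuis, B., Concha, J., Leung, T., Ward, B., Optimal execution
of limit and market orders with trade director, speed limiter, and fill
uncertainty, \textit{Int. J. Financ. Eng.}, 2017, 4; arXiv:1604.04963.

\bibitem{CDW} Cheng, X., Di Giacinto, M., Wang, T.-H., Optimal execution with
uncertain order fills in Almgren--Chriss framework, \textit{Quant. Finance},
2017, 17(1), 55--69.

\bibitem{FM} Fatone, L., Mariani, F., Optimal solution of the liquidation
problem under execution risk, arXiv:2011.02979, 2020.

\bibitem{IW} Ikeda, N., Watanabe, S., \textit{Stochastic Differential Equations
and Diffusion Processes}, 2nd ed., North-Holland, 1989.

\bibitem{KS} Karatzas, I., Shreve, S.E., \textit{Brownian Motion and Stochastic
Calculus}, 2nd ed., Springer, 1991.

\bibitem{MF} Mariani, F., Fatone, L., Optimal solution of the liquidation
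problem under execution and price impact risks, \textit{Quant. Finance}, 2022,
22(6).

\bibitem{RY} Revuz, D., Yor, M., \textit{Continuous Martingales and Brownian
Motion}, 3rd ed., Springer, 1999.

\bibitem{S} Schied, A., Robust strategies for optimal order execution in the
Almgren--Chriss framework, \textit{Appl. Math. Finance}, 2013, 20(3), 264--286.

\bibitem{YW} Yamada, T., Watanabe, S., On the uniqueness of solutions of
stochastic differential equations, \textit{J. Math. Kyoto Univ.}, 1971, 11(1),
155--167.

\end{thebibliography}
\end{document}
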